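# Totally Unimodular Programs under Bandit Feedback: What Knowing the Gap Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic linear optimization with bandit feedback, a learner repeatedly picks a point of a polytope in $\mathbb{R}^n$ and observes a noisy value of an unknown linear cost. Dani, Hayes and Kakade [2008] obtained regret $O^*(n^2/\Delta)$, where $\Delta$ is the gap between the best and second best corners. Their algorithm is not told $\Delta$. We ask how much it would help to be told. For the classical multi-armed bandit, it helps only by a constant factor.

We show that it can be worth a full factor of $n$, up to logarithms. For every totally unimodular 0/1 program, a learner who knows that the gap is at least $\Delta$ can achieve regret $O^*(n/\Delta)$, the rate of an $n$-armed bandit. This class includes routing, unit-capacity flows, bipartite matching and minimum cuts. Without that knowledge, regret $\Omega(n^2/(\Delta\log n))$ is unavoidable already for routing. Without total unimodularity, regret $n^{2-o(1)}/\Delta$ is unavoidable even with a known gap and $n^{1+o(1)}$ constraints. The upper bound rests on a counting theorem for totally unimodular lattices, which extends the known bounds on near-minimum cuts and cycles to directed weights.

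## 1 Introduction

Since Lai and Robbins [1985], the difficulty of a stochastic bandit problem has been measured by the gaps between its arms. With $n$ arms and a gap of at least $\Delta$, the optimal regret at large horizons $T$ is of order $(n/\Delta)\log T$. It hardly matters whether the learner knows $\Delta$. The algorithm of Auer et al. [2002] does not use it, and the usual lower bound needs only instances whose gap is at least $\Delta$.

Dani et al. [2008] carried the gap over to linear optimization, with linear programming as their leading example. Their regret bound is $O^*(n^2/\Delta)$, where $O^*$ hides polylogarithmic factors. The second factor of $n$ reflects the number of corners, which may be exponential in $n$.

We ask whether knowledge of the gap is still useless in this setting. There is a geometric reason to doubt it. A cost vector with a large gap must separate its optimum from *every* other corner, and few corners may admit such a cost vector. We show that this is the case whenever the constraints are totally unimodular.

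### 1.1 Summary of Results and Comparison to Previous Work

First, we give an algorithm with regret $O(n(\log^5 n+\log T)/\Delta)$ on every totally unimodular 0/1 program, when the gap is known to be at least $\Delta$. The general bounds available for this class are quadratic in $n$. These include the refinement of Dani et al. by Abbasi-Yadkori et al. [2011], elimination with a union bound over corners [Lattimore and Szepesvári, 2020], and the Gaussian width bounds of Wagenmaker et al. [2021]. The results of Hanawal et al. [2015] and Lattimore and Szepesvári [2017] concern the coefficient of $\log T$, whereas the term at issue here does not grow with $T$. Zhu and Modiano [2018] study routing with a known gap. We know of no earlier bound that is nearly linear in $n$ for the whole class.

Second, we prove the counting theorem behind this bound. A graph has few near-minimum cuts [Karger and Stein, 1996]. More generally, a regular matroid on $m$ elements has $m^{O(K^2)}$ circuits within a factor $K$ of the shortest [Gurjar et al., 2018, Gurjar and Vishnoi, 2019]. Those results concern symmetric weights. The weights arising from a linear program are directed, and for these the statement is false: exponentially many corners can be tied for second place. We show that a bound of $\exp(O^*(K))$ holds if *each* corner counted is the optimum of its own cost vector. Like the last two papers, we use the decomposition of Seymour [1980]. The graphic and cographic cases need new arguments.

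Third, we show that a short description of the polytope is no substitute for total unimodularity. Some programs with $n^{1+o(1)}$ constraints force regret $n^{2-o(1)}/\Delta$ even when the gap is known.

### 1.2 The Price of an Unknown Gap

One might hope to remove the dependence on $\Delta$ by guessing its value. Our remaining result rules this out. On a simple routing problem, any algorithm that also copes with much smaller gaps has regret $\Omega(n^2/(\Delta\log n))$ on some instance with gap at least $\Delta$.

So on totally unimodular programs, up to logarithms, the bound of Dani et al. is optimal among algorithms that do not know the gap. It is a factor of $n$ above the optimum for algorithms that do.

## 2 Preliminaries

The decision set is a polytope $D\subset\mathbb{R}^n$, with $n\ge2$. On round $t$ the learner chooses $x_t\in D$ and observes a cost $\ell_t\in[-1,1]$ whose conditional mean is $\mu\cdot x_t$. The vector $\mu$ is fixed and unknown, and $|\mu\cdot x|\le1$ on $D$. The regret is
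$$R_T=\sum_{t=1}^T\mu\cdot(x_t-x^*),$$
where $x^*$ minimizes $\mu\cdot x$ over $D$.

The *gap* of $\mu$ is the cost of the second best vertex minus that of the best. Unlike Dani et al., we count a tie as a gap of zero, so a positive gap implies a unique optimum.

A matrix is *totally unimodular* if all its minors lie in $\{0,\pm1\}$. A *totally unimodular 0/1 program* is a polytope
$$D=\{x\in[0,1]^n: Ax\le b\}$$
with $A$ totally unimodular and $b$ integral. Its vertices are exactly its integer points [Schrijver, 1986].

Call a lattice $\Lambda\subset\mathbb{Z}^E$ *regular* if each $z\in\Lambda$ has a *conformal decomposition*. This means that $z$ is a sum of vectors in $\Lambda\cap\{0,\pm1\}^E$ whose nonzero entries agree in sign with those of $z$. The integer column span of a totally unimodular matrix is regular [Tutte, 1956]. An oriented graph provides two examples: its integer *circulations*, and its *tensions* $(y_b-y_a)_{(a,b)}$, where $y$ is an integer function on the nodes.

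Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

## 3 Main Results

### 3.1 The Algorithm

The algorithm is phased elimination with one extra step. Before each phase, it discards the vertices that could not be optimal with gap $\Delta$, given that all surviving vertices are nearly optimal.

**Algorithm 3.1: SharpElimination$(D,\Delta,\delta)$**

Let $W_1$ be the vertex set of $D$. For $j=1,2,\dots$, put $\varepsilon_j=2^{2-j}$ and $\delta_j=\delta\Delta/(2\varepsilon_j)$, and do the following.

1. Let $V_j$ be the set of $v\in W_j$ for which some $\nu\in\mathbb{R}^n$ has optimum $v$ over $D$, has gap at least $\Delta$, and satisfies $\nu\cdot(w-v)\le\varepsilon_j$ for all $w\in W_j$.
2. If $|V_j|\le1$, play its element forever (or any vertex, if it is empty).
3. Choose $z_1,\dots,z_{2n}\in V_j$, with repetition allowed, to maximize the determinant of $M=\sum_i z_iz_i^\dagger$ on the span of $V_j$.
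4. Play each $z_i$ exactly $s_j=\lceil128\,\varepsilon_j^{-2}\ln(2|V_j|/\delta_j)\rceil$ times. Let $\widehat\mu$ be the least squares estimate from these rounds.
5. Let $W_{j+1}=\{v\in V_j:\widehat\mu\cdot v\le\min_{w\in V_j}\widehat\mu\cdot w+\varepsilon_j/4\}$.

Our concern is regret, and we do not claim an efficient implementation.

### 3.2 Upper Bounds

**Theorem 3.1.** *(Known Gap Upper Bound) Let $D$ be a totally unimodular 0/1 program, let $\mu$ have gap at least $\Delta>0$, and let $0<\delta<1$. Then SharpElimination$(D,\Delta,\delta)$ satisfies*
$$\mathrm{Prob}\left(\forall T,\ \ R_T\le\frac{Cn\,(\ln^5n+\ln(1/\delta))}{\Delta}\right)\ge1-\delta .$$

Taking $\delta=1/T$ gives the expected regret stated in the Introduction. The simplex is a totally unimodular program and models the $n$-armed bandit, so the factor $n/\Delta$ cannot be improved.

The theorem follows from a bound on $|V_j|$.

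**Theorem 3.2.** *(Few Sharp Vertices) Let $V$ be a set of vertices of a totally unimodular 0/1 program, and let $K\ge1$. Suppose each $v\in V$ is the optimum of some $\nu_v$ that has gap at least $\Delta$ and satisfies $\nu_v\cdot(w-v)\le K\Delta$ for all $w\in V$. Then*
$$\ln|V|\le CK\ln^4n .$$

The linear dependence on $K$ is necessary, as a $K$-dimensional face of the cube shows.

### 3.3 Lower Bounds

In both lower bounds, the costs take values in $\{-1,+1\}$. The first uses the totally unimodular program
$$P_n=\{(x_0,\dots,x_{n-1})\in[0,1]^n: x_i\le x_0\text{ for all }i\}.$$
It describes the choice between one direct link and a chain of $n-1$ pairs of parallel links.

**Theorem 3.3.** *(Unknown Gap Lower Bound) Let $n$ be sufficiently large, $0<\Delta\le c/\ln n$ and $T\ge n^2/\Delta^2$. For every algorithm on $P_n$, at least one of the following holds.*

1. *Some $\mu$ with gap at least $\Delta$ has $\mathbb{E}R_T\ge c\,n^2/(\Delta\ln n)$.*
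2. *Some $\mu$ with gap at least $\Delta/n^4$ has $\mathbb{E}R_T\ge\Delta T/10$.*

For example, take $\Delta=1/n$ and $T=n^{12}$. An algorithm that meets the bound of Dani et al. for all gaps cannot satisfy the second alternative. It therefore satisfies the first, and loses a factor $\Omega(n/\ln^6n)$ against Theorem 3.1.

**Theorem 3.4.** *(Lower Bound for Short Programs) For infinitely many $n$, there is a polytope in $[0,1]^n$ with $n^{1+o(1)}$ constraints and the following property. For all $0<\Delta\le1/n$, all $T\ge n^2/\Delta^2$ and every algorithm, some $\mu$ with gap at least $\Delta$ has $\mathbb{E}R_T\ge n^{2-o(1)}/\Delta$.*

## 4 Upper Bound Analysis

We first restate the counting problem for lattices. A *gauge* on $\mathbb{Z}^E$ is a function
$$f(z)=\sum_{e\in E}\left(\lambda_e^+\max(z_e,0)+\lambda_e^-\max(-z_e,0)\right),\qquad\lambda_e^\pm\ge0 .$$
Gauges are subadditive, and they are additive over conformal decompositions. A gauge is *proper* for $\Lambda$ if $f(z)\ge1$ for every nonzero $z\in\Lambda$.

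A finite set $F$ with differences in $\Lambda$ is *$K$-sharp* if each $v\in F$ has a proper gauge $f_v$ with
$$f_v(w-v)\le K\qquad\text{for all }w\in F .$$

**Theorem 4.1.** *(Sharp Sets) Let $\Lambda\subset\mathbb{Z}^m$ be regular and let $K\ge1$. Every $K$-sharp set $F$ satisfies $\ln|F|\le CK\ln^4(3mK)$.*

This is proved in Section 7 of the Appendix. For circulations, we repeatedly split the graph along cuts on which most of $F$ nearly agrees. For tensions, we repeatedly fix a few nodes whose values halve the Hamming radius of $F$. Seymour's theorem then combines the two cases.

*Proof of Theorem 3.2.* Since $|V|\le2^n$, we may assume $K\le n$. Write $D=\{x:Bx\le b\}$, where $B$ includes the constraints of the cube and has no repeated rows. Then $B$ is totally unimodular, and it has $m\le n^2+n+1$ rows by Heller's theorem [Schrijver, 1986]. The slack map $s(x)=b-Bx$ is injective. We show that $s(V)$ is $K$-sharp in the regular lattice $B\mathbb{Z}^n$.

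Fix $v\in V$. By linear programming duality,
$$\nu_v\cdot(x-v)=\sum_e\alpha_es_e(x),$$
where $\alpha\ge0$ is supported on the rows that are tight at $v$. On those rows put $\lambda_e^+=\alpha_e/\Delta$ and $\lambda_e^-=1$. On the other rows put $\lambda_e^\pm=0$. The resulting gauge satisfies
$$f_v(s(x)-s(v))=\nu_v\cdot(x-v)/\Delta\qquad\text{for }x\in D,$$
and this is at most $K$ for $x\in V$.

By conformal decomposition, it suffices to check properness on a nonzero lattice vector $g\in\{0,\pm1\}^m$. If $g$ is negative on a tight row, then $f_v(g)\ge1$. Otherwise $s(v)+g\ge0$, because all slacks are integers. Then $s(v)+g=s(x)$ for an integer point $x\ne v$ of $D$. This point is a vertex, so the gap gives $f_v(g)\ge1$. Theorem 4.1 now applies. $\square$

*Proof of Theorem 3.1.* Step 3 ensures that $v^\dagger M^{-1}v\le1$ for all $v\in V_j$, by a standard exchange argument (see Madan et al. [2019]). Indeed, the numbers $\tau_i=z_i^\dagger M^{-1}z_i$ sum to at most $n$, so some $\tau_i\le1/2$. Replacing this $z_i$ by $v$ multiplies the determinant by at least $(1-\tau_i)(1+v^\dagger M^{-1}v)$, which must therefore be at most $1$.

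The Hoeffding–Azuma inequality now shows that, with conditional probability at least $1-\delta_j$,
$$|(\widehat\mu-\mu)\cdot v|\le\varepsilon_j/8\qquad\text{for all }v\in V_j .$$
If $\varepsilon_j<\Delta$, then $|V_j|\le1$. Sampling thus occurs only in phases with $K_j:=\varepsilon_j/\Delta\ge1$, and the corresponding $\delta_j$ sum to at most $\delta$. Assume that the displayed bound holds in all of these phases.

We claim that $x^*\in W_j$ and that every member of $W_j$ has regret at most $\varepsilon_j$. This is true for $j=1$. If it is true for $j$, then $\nu=\mu$ shows that $x^*\in V_j$. Step 5 then keeps $x^*$, and keeps only vertices of regret at most $\varepsilon_j/2$. This proves the claim, and shows that the vertex played in Step 2 is $x^*$.

Theorem 3.2 gives $\ln|V_j|\le\min(n,\,CK_j\ln^4n)$. Hence
$$R_T\le\sum_j2ns_j\varepsilon_j\le\frac{Cn}{\Delta}\sum_j\left(\min\Big(\frac n{K_j},\ln^4n\Big)+\frac{\ln(4K_j/\delta)}{K_j}\right).$$
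The $K_j\ge1$ form a geometric sequence, and $O(\ln n)$ of them are at most $n$. The last sum is therefore $O(\ln^5n+\ln(1/\delta))$. $\square$

## 5 Lower Bound Analysis

This section proves Theorem 3.3. Theorem 3.4 is proved in the Appendix.

A learner who does not know the gap must check that no path through the chain beats the direct link. This amounts to estimating an $\ell_1$ norm, so we use the moment matching method of Lepski et al. [1999]. The related problem of estimating the optimal value over a cube is studied in [arXiv:2612.11476].

We need one fact from Lepski et al., which is dual to Bernstein's bound on polynomial approximation of $|x|$. For some $0<c_0\le1$ and every $k\ge1$, there are distributions $\pi_0,\pi_1$ on $[-1,1]$ whose first $k$ moments agree and for which
$$\mathbb{E}_{\pi_1}|\xi|-\mathbb{E}_{\pi_0}|\xi|\ge c_0/k .$$

*Proof of Theorem 3.3.* Put
$$N=n-1,\qquad k=\lceil4\log_2N\rceil,\qquad s=\frac{16\Delta k}{c_0N},\qquad S=\frac{k}{64s^2}-1 .$$
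Then $S=\Theta(n^2/(\Delta^2\ln n))$ and $S\le T/2$.

Under prior $b\in\{0,1\}$, let $\mu=(a,\theta_1,\dots,\theta_N)$ with $\theta_i=s(\xi_i+u_i)$. Here $\xi_i\sim\pi_b$, each $u_i$ is uniform on $[-1/N,1/N]$, and all are independent. The two laws of $\theta_i$ are supported on $[-2s,2s]$ and share their first $k$ moments.

The best vertex with $x_0=1$ costs $h=a+\sum_i\min(\theta_i,0)$. For large $N$, the mean of $h$ under prior $0$ exceeds its mean under prior $1$ by at least
$$\frac{Ns}2\left(\frac{c_0}k-\frac2N\right)\ge4\Delta .$$
Choose the constant $a$ so that these two means sum to zero. Then $|a|\le2sN$. The variance of $h$ is at most $4Ns^2=o(\Delta^2)$. Also, $\min_i|\theta_i|\ge s/N^3\ge\Delta/n^4$ with probability at least $1-1/N$. So each of the following holds with probability at least $0.9$.

- Under prior $0$, $h\ge\Delta$. The gap is then at least $\Delta$, and playing $x$ incurs regret at least $\Delta x_0$.
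- Under prior $1$, $h\le-\Delta$ and the gap is at least $\Delta/n^4$. Playing $x$ then incurs regret at least $\Delta(1-x_0)$.

Let $\mathcal A$ be the event that $\sum_{t\le T}x_{t,0}\ge S$. We show that its probabilities under the two priors differ by at most $2/N$.

Fix the algorithm's internal randomness and all coordinates of $\mu$ other than $\theta_i=\zeta$. Stop the game as soon as $\mathcal A$ occurs. The probability of $\mathcal A$ is a polynomial $p(\zeta)$, obtained by summing $\prod_t(1+\ell_t\,\mu\cdot x_t)/2$ over the stopped outcome sequences in $\mathcal A$.

Now let $\zeta$ be complex with $|\zeta|\le4s$, and write $\mu\cdot x_t=\alpha+\mathrm i\beta$. If $c$ is small enough, then $|\alpha|\le4s(N+1)\le1/2$. Consequently
$$\frac{|1+\alpha+\mathrm i\beta|+|1-\alpha-\mathrm i\beta|}2\le1+\beta^2\le\exp(16s^2x_{t,0}).$$
On every stopped sequence, $\sum_tx_{t,0}\le S+1$. Backward induction on the tree of outcomes gives
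$$|p(\zeta)|\le\exp(16s^2(S+1))=e^{k/4}\le2^{k/2}.$$

By Cauchy's estimates, $p$ is within $2^{k/2}2^{-k}\le N^{-2}$ of its Taylor polynomial of degree $k$ on $[-2s,2s]$. Switching the law of $\theta_i$ from one prior to the other thus changes the probability of $\mathcal A$ by at most $2N^{-2}$. Switching the $N$ coordinates in turn gives the bound $2/N$.

If $\mathcal A$ has probability at least $1/2$ under prior $0$, then some $\mu$ with gap at least $\Delta$ has $\mathbb{E}R_T\ge0.4\,\Delta S$. Otherwise $\mathcal A$ fails with probability at least $0.4$ under prior $1$. Some $\mu$ with gap at least $\Delta/n^4$ then has $\mathbb{E}R_T\ge0.3\,\Delta(T-S)\ge\Delta T/10$. $\square$

# Appendix

## 6 Cuts, Splitting and Decomposition

We use three known results.

**Theorem 6.1** (Karger and Stein [1996]). *Let $\alpha\ge1$. If every cut of a weighted undirected graph on $N$ nodes has weight at least $1$, then at most $N^{O(\alpha)}$ cuts have weight at most $\alpha$.*

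**Theorem 6.2** (Mader [1982]). *Let $u$ be a node of a directed multigraph whose indegree equals its outdegree. Suppose there are $k$ arc-disjoint paths from $a$ to $b$ for all distinct nodes $a,b\ne u$. Then the arcs at $u$ can be grouped into pairs $a\to u\to b$ so that replacing each pair by an arc $a\to b$, and deleting $u$, leaves a $k$-arc-connected graph.*

By scaling, Theorem 6.2 also applies to rational arc weights.

A *tree of lattices* is a tree with a regular lattice $\Lambda_i\subset\mathbb{Z}^{E_i}$ at each node $i$. The sets $E_i$ and $E_j$ are disjoint unless $i$ and $j$ are adjacent, in which case they share $0$, $1$ or $3$ coordinates. If they share three, those coordinates sum to zero on both lattices. The *glued lattice* is
$$\widehat\Lambda=\{z\in\mathbb{Z}^{\bigcup E_i}:z|_{E_i}\in\Lambda_i\text{ for all }i\}.$$

The *roots* of a shared set $S$ are $\pm1$ if $|S|=1$, and the six vectors $e_a-e_b$ if $|S|=3$.

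Glued lattices are regular. To see this for two lattices sharing $S$, decompose a vector $z$ conformally on each side. Each term restricts on $S$ to zero or to a root, and the multiset of roots is determined by $z|_S$. Pair the terms that have equal roots, and extend the others by zero. The general case follows by induction.

**Theorem 6.3** (Seymour [1980], in the tree form of Dinitz and Kortsarz [2014]). *Every regular lattice in $\mathbb{Z}^m$ is the projection of a glued lattice onto its unshared coordinates. The tree can be chosen to have total size $m^{O(1)}$, with each $\Lambda_i$ a circulation lattice, a tension lattice, or a lattice of rank at most $5$.*

The cited papers state this for binary matroids, that is, for the lattices reduced modulo $2$. Their pieces are cographic, graphic, or obtained from $R_{10}$ by deleting elements and adding parallel ones.

To pass to the integers, choose a regular lattice above each piece, with signs such that shared triples sum to zero. Each binary vector of a piece lifts to a $\{0,\pm1\}$-vector. Two lifts that agree modulo $2$ on a shared set agree there up to sign, so the signs can be matched along the tree. The projection of $\widehat\Lambda$ is therefore regular and has the correct reduction modulo $2$. By Camion's theorem on the uniqueness of signings [Schrijver, 1986], it equals the given lattice up to signs of coordinates, which can be absorbed into the pieces.

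## 7 Upper Bound Proofs

Write $L=\ln(3mK)$. By increasing $K$ by at most $2$, we may assume that $K$ is an integer and that all gauges have rational weights.

### 7.1 Circulations

**Lemma 7.1.** *A $K$-sharp set $F$ in the circulation lattice of a graph with $m$ edges satisfies $\ln|F|=O(KL^3)$.*

The cuts in the proof come from the ball growing method of Leighton and Rao [1999], with the random ordering of Călinescu et al. [2001].

*Proof.* We shrink $F$ and delete edges in rounds. Throughout, differences of members of $F$ are circulations on the remaining graph.

In a given round, fix $v\in F$. Each edge gives two opposite arcs, and $f_v$ assigns each arc $\alpha$ a length $\lambda_\alpha$. Let $d$ be the resulting directed distance. Let $q_\alpha$ be the average over $w\in F$ of the positive part of the flow that $w-v$ sends along $\alpha$. Then
$$\sum_\alpha\lambda_\alpha q_\alpha\le K,$$
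and the $q$-weight leaving any node set equals the $q$-weight entering it. For an edge set $A$, write $q(A)$ for the weight of its arcs in both directions.

Consider a connected component with $N$ nodes, and let $K'$ be its contribution to the displayed sum. We claim that it has an edge set $A$ with $q(A)=O(K'L)$ whose removal leaves only trees and components of at most $5N/6$ nodes. Write
$$B^+(r,\rho)=\{u:d(r,u)\le\rho\},\qquad B^-(r,\rho)=\{u:d(u,r)\le\rho\}.$$

*Case 1: for some $r$, both $B^+(r,1/8)$ and $B^-(r,1/8)$ have more than $2N/3$ nodes.* Choose $\rho$ uniformly in $[1/8,1/4)$, and let $X=B^+(r,\rho)\cap B^-(r,\rho)$. Then $|X|>N/3$.

An arc $\alpha$ leaves $B^+(r,\rho)$ with probability at most $8\lambda_\alpha$, and the same bound holds for entering $B^-(r,\rho)$. Since $q$ is balanced across cuts, some $\rho$ makes the boundary of $X$ have weight at most $32K'$. Let $A$ consist of this boundary and of all edges whose two lengths are both at least $1/2$. Then $q(A)\le34K'$.

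It remains to show that the edges left inside $X$ form a forest. For $u\in X$, let $p_u$ and $p'_u$ be the signed edge vectors of shortest paths from $r$ to $u$ and from $u$ to $r$. The circulation $p_u+p'_u$ has gauge less than $1$, so it is zero.

Each remaining edge in $X$ has a direction $u\to u'$ of length less than $1/2$. Let $e$ be its signed vector. The circulation $p_u+e+p'_{u'}$ also has gauge less than $1$, so $e=p_{u'}-p_u$. The signed vector of any cycle of such edges would telescope to zero, so there is no such cycle.

*Case 2: there is no such $r$.* After reversing all arcs if necessary, at least $N/2$ nodes $r$ satisfy $|B^+(r,1/8)|\le2N/3$. Call these nodes centers. Order them at random, and choose $\rho$ uniformly in $[0,1/8]$. Add the balls $B^+(r,\rho)$ in this order until their union $X$ first has at least $N/6$ nodes. Then $N/6\le|X|\le5N/6$.

If an arc $\alpha=(a,b)$ leaves $X$, then the first ball containing $a$ does not contain $b$. Suppose this ball belongs to the $i$th closest center to $a$. Then $\rho$ lies in an interval of length $\lambda_\alpha$, and this center precedes the $i-1$ closer ones. The probability of both events is at most $8\lambda_\alpha/i$. Summing over $i$ and $\alpha$ and using balance, the boundary $A$ of $X$ has expected weight at most $16K'(1+\ln N)$. This proves the claim.

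Now let $A$ be the union of these edge sets over all components. The average of $\|(w-v)|_A\|_1$ over $w\in F$ equals $q(A)=O(KL)$. So at least half of $F$ satisfies $\|(w-v)|_A\|_1\le2q(A)$, and there are at most $(2m+1)^{2q(A)}$ such restrictions. Hence a fraction $e^{-O(KL^2)}$ of $F$ agrees on $A$. Keep this part of $F$ and delete $A$.

After $O(L)$ rounds the graph is a forest. It then carries no nonzero circulation, so $F$ has one member. $\square$

### 7.2 Tensions

In a weighted directed graph, write $\mathrm{in}(X)$ and $\mathrm{out}(X)$ for the weights entering and leaving a node set $X$. The next lemma provides a detection set in the sense of Kleinberg et al. [2004], who treat undirected graphs. Anand et al. [2025] treat directed separators of bounded cardinality. Here the size must depend only on the ratio of a cut's weight to the connectivity.

**Lemma 7.2.** *Consider a directed graph with rational weights, at most $m+1$ nodes, and a root $r$. Suppose $\mathrm{in}(X)\ge1$ for every nonempty $X\not\ni r$. For each node set $U$, there is a set $Z$ of $O(KL)$ nodes that meets every $X\not\ni r$ with*
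$$\mathrm{in}(X)\le K\qquad\text{and}\qquad|X\cap U|>|U|/8 .$$

*Proof.* We may assume that $U$ is nonempty. Delete all arcs into $r$. Add a sink $t$, with an arc of weight $16K/|U|$ from each node of $U$. Every $X$ as in the statement now satisfies $\mathrm{in}(X\cup\{t\})<15K$.

We remove nodes one at a time. Let $V'$ be the set of remaining nodes other than $r$ and $t$, and use primes for the current weights. No arc will enter $r$ or leave $t$, and we maintain the following properties.

(a) $\mathrm{in}'(Y)\ge1$ for every nonempty $Y\subset V'$.

(b) $\mathrm{in}'(\{t\})=16K$.

(c) $\mathrm{in}'(Y\cap(V'\cup\{t\}))\le\mathrm{in}(Y)$ for every node set $Y\not\ni r$ of the starting graph, including those that contain $t$.

Suppose some $u\in V'$ has $\mathrm{in}'(u)\ge\mathrm{out}'(u)$. Add an arc $u\to r$ that balances $u$, and an arc of weight $1$ to $r$ from every other node of $V'$. Temporarily identify $t$ with $r$. By (a) and the added arcs, every cut separating two nodes other than $u$ has weight at least $1$ in both directions.

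Remove $u$ by Theorem 6.2. Then separate $t$ from $r$, giving each new arc the original head of the second arc in its pair. Discard all loops and all arcs into $r$. Property (a) holds by Theorem 6.2, and (b) is unchanged. Property (c) holds because an arc $a\to b$ can enter $Y$ only if $a\to u$ or $u\to b$ does.

When no such $u$ remains, the differences $\mathrm{out}'(u)-\mathrm{in}'(u)$ are positive on $V'$. By (b), they sum to at most $16K$. So for $X$ as in the statement, the set $X'=X\cap V'$ satisfies
$$\mathrm{in}'(X')\le K,\qquad\mathrm{out}'(X')\le17K .$$
By (a), every cut of the underlying undirected graph on $V'\cup\{r\}$ has weight at least $1$. Theorem 6.1 therefore shows that only $e^{O(KL)}$ sets $X'$ arise.

By (c), $\mathrm{in}'(X'\cup\{t\})<15K$. So more than $1/16$ of the weight entering $t$ comes from $X'$. Sample $O(KL)$ arcs into $t$ in proportion to their weights, and let $Z$ be the set of their tails. By a union bound, $Z$ meets every $X'$ with positive probability. $\square$

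**Lemma 7.3.** *A $K$-sharp set $F$ in the tension lattice of a graph with $m$ edges satisfies $\ln|F|=O(KL^3)$.*

*Proof.* Merge one node from each component into a single root $r$. This leaves the lattice unchanged. Translate $F$ so that it contains $0$, and regard tensions as integer functions on the nodes that vanish at $r$.

A gauge is then a weighted directed graph, with
$$f(z)=\sum_{k\in\mathbb{Z}}\mathrm{in}(\{u:z_u\ge k\}).$$
If the gauge is proper, every nontrivial cut has weight at least $1$ in both directions. In particular, members of $F$ take values in $[-K,K]$.

Suppose the current set $F$ lies within Hamming distance $R$ of a function $y$. Initially this holds with $y=0$ and $R=m$. For $v\in F$, let $U_v=\{u:v_u\ne y_u\}$. Apply Lemma 7.2 to $U_v$, both in the graph of $f_v$ and in its reverse. Let $Z_v$ be the union of the two resulting sets, and label $v$ by $(Z_v,v|_{Z_v})$. There are $e^{O(KL^2)}$ labels.

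Let $v$ and $w$ have the same label, and put $z=w-v$. The sets $\{z>0\}$ and $\{z<0\}$ avoid $Z_v\cup\{r\}$. In the graph of $f_v$,
$$\mathrm{in}(\{z>0\})\le K,\qquad\mathrm{out}(\{z<0\})\le K .$$
Hence $v$ and $w$ differ on at most a quarter of $U_v$. By symmetry, they differ on at most a quarter of $U_w$. Outside $U_v\cup U_w$ both equal $y$, so their Hamming distance is at most $R/2$.

Keeping the most common label therefore halves $R$ and retains a fraction $e^{-O(KL^2)}$ of $F$. After $O(L)$ rounds, one member remains. $\square$

### 7.3 Proof of Theorem 4.1

We first show that a gauge on a glued lattice can be moved onto any one of its pieces.

**Lemma 7.4.** *Let $f$ be a proper gauge for a glued lattice $\widehat\Lambda$, and let $i$ be a node of the tree. There is a proper gauge $g$ for $\Lambda_i$ such that $g(z|_{E_i})\le2f(z)$ for all $z\in\widehat\Lambda$.*

*Proof.* For each neighbor $j$ of $i$, put $S=E_i\cap E_j$. Let $\Lambda^j$ be the glued lattice of the branch through $j$. Let $f^j$ be the part of $f$ on the coordinates of that branch outside $S$. For a root $\omega$ of $S$, define
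$$\phi(\omega)=\min\left(1,\ \inf\{f^j(z):z\in\Lambda^j,\ z|_S=\omega\}\right).$$

There is a gauge $g^j$ on $S$ with $\phi\le g^j\le2\phi$ on the roots. This is immediate if $|S|\le1$. If $|S|=3$, then $d(a,b)=\phi(e_a-e_b)$ satisfies the triangle inequality. Put
$$\lambda_a^+=\min_{b\ne a}d(a,b),\qquad\lambda_b^-=\min_{a\ne b}d(a,b).$$
Clearly $\lambda_a^++\lambda_b^-\le2d(a,b)$. Moreover, either one of these two minima equals $d(a,b)$, or their sum is $d(a,a')+d(a',b)\ge d(a,b)$, where $a'$ is the third coordinate.

Let $g$ be the sum of all the $g^j$ and the part of $f$ on $E_i$. Given $z\in\widehat\Lambda$, decompose its restriction to branch $j$ conformally. Each term restricts on $S$ to zero or to a root. Subadditivity of $g^j$ gives $g^j(z|_S)\le2f^j(z)$, and so $g(z|_{E_i})\le2f(z)$.

Suppose $g$ is not proper. Then some nonzero $\{0,\pm1\}$-vector $y\in\Lambda_i$ has $g(y)<1$. On each shared set, $y$ is zero or is a root with $\phi\le g^j<1$. Thus $y$ extends through each branch, at a cost exceeding $g^j(y|_S)$ by as little as we wish. This gives a nonzero $z\in\widehat\Lambda$ with $f(z)<1$, a contradiction. $\square$

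*Proof of Theorem 4.1.* By Theorem 6.3, $\Lambda$ is a projection of a glued lattice $\widehat\Lambda$. Translate $F$ into $\Lambda$. We first lift it to $\widehat\Lambda$.

If the projection has a nonzero kernel, then the kernel contains a $\{0,\pm1\}$-vector with some entry $z_e=\pm1$. We may require coordinate $e$ to vanish without changing the image. Call this coordinate *frozen*, and repeat until the projection is a bijection. Lift $F$ through this bijection. Extend each $f_v$ by weights $1$ on the frozen coordinates and weights $0$ on the other shared coordinates. The lifted set is $K$-sharp in $\widehat\Lambda$.

We now remove nodes of the tree in rounds, freezing all coordinates of each removed node. We maintain that the members of $F$ agree on all frozen coordinates. Resetting the weights of frozen coordinates to $1$ keeps each gauge proper and does not change its values on differences of members of $F$.

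Consider a component of the remaining forest. The restriction of $f_v$ to its coordinates is proper for its glued lattice. Indeed, a vector of that lattice is either nonzero on a frozen coordinate, or extends by zero to $\widehat\Lambda$.

In each component choose a centroid, that is, a node whose removal leaves parts of at most half the size. Distinct components have disjoint coordinates. By Lemma 7.4, the projection of $F$ to the direct sum of any collection of centroid lattices is $2K$-sharp. Divide the centroids into three collections by type.

- A direct sum of circulation lattices is a circulation lattice. By Lemma 7.1, this projection of $F$ has $e^{O(KL^3)}$ members.
- The same bound holds for the tension lattices, by Lemma 7.3.
- A lattice of rank at most $5$ contains at most $3^5$ vectors with entries in $\{0,\pm1\}$. In the third projection, every difference is a sum of at most $2K$ such vectors. This projection therefore has $e^{O(KL)}$ members.

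So a fraction $e^{-O(KL^3)}$ of $F$ agrees on all the centroids. Keep this part of $F$ and remove the centroids. After $O(L)$ rounds, all coordinates are frozen and one member remains. Hence $\ln|F|=O(KL^4)$. $\square$

## 8 Lower Bound Proofs

The polytope for Theorem 3.4 is a linear relaxation of a code, in the spirit of Feldman et al. [2005].

*Proof of Theorem 3.4.* For large $d$, the Gilbert–Varshamov bound gives a binary linear code $\Sigma_0$ of length $d$, dimension at least $d/2$ and distance at least $d/10$. Let $n=d^d$, and index the coordinates by $\{1,\dots,d\}^d$. Let $\Sigma$ be the tensor code, whose words restrict to members of $\Sigma_0$ on every axis-parallel line. It has dimension at least $2^{-d}n$ and distance at least $10^{-d}n$.

Let $D$ be the set of $x\in[0,1]^n$ such that
$$|x_i-w_i|\le\frac{20}d\sum_{i'\in I}|x_{i'}-w_{i'}|\tag{1}$$
for every line $I$, every $w\in\Sigma_0$ placed on $I$, and every $i\in I$. These constraints are linear on the cube, and there are at most $d2^dn=n^{1+o(1)}$ of them. Each $\sigma\in\Sigma$ satisfies them: both sides vanish if $w=\sigma|_I$, and otherwise the right side is at least $2$.

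Put $\rho=n/(40\cdot20^d)$. We claim that no vertex other than $\sigma$ lies within $\ell_1$ distance $\rho$ of a codeword $\sigma$. Let $x\in D$ satisfy $\|x-\sigma\|_1\le\rho$. Applying (1) with $w=\sigma|_I$ along each of the $d$ axes in turn gives
$$\|x-\sigma\|_\infty\le20^d\,\|x-\sigma\|_1/n\le1/40 .$$
For $w\ne\sigma|_I$, the right side of (1) at $x$ then exceeds $1$. So every constraint that is tight at $x$, including those of the cube, is tight at $\sigma$. If $x$ is a vertex, it follows that $x=\sigma$.

Choose $\sigma$ uniformly from $\Sigma$, and let $\mu=(\Delta/\rho)(\mathbf 1-2\sigma)$. Then
$$\mu\cdot(x-\sigma)=(\Delta/\rho)\|x-\sigma\|_1,$$
so the gap is at least $\Delta$. Put
$$\varepsilon=\Delta n/\rho,\qquad S=\left\lfloor\left(\frac{\ln|\Sigma|}{12\varepsilon}\right)^2\right\rfloor .$$
For large $d$ we have $|\mu\cdot x|\le\varepsilon\le1/2$ on $D$, and $1\le S\le T$.

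We bound the information in the first $S$ rounds using a forecaster that does not know $\sigma$. Let $\nu_1=0$, let $p_t$ be $\nu_t\cdot x_t$ clipped to $[-1/2,1/2]$, and set
$$\nu_{t+1}=\nu_t+\gamma(\ell_t-p_t)x_t,\qquad\gamma=\frac{\varepsilon}{2n\sqrt S}.$$
Clipping ensures that $(\mu\cdot x_t-p_t)(\mu\cdot x_t-\nu_t\cdot x_t)\ge(\mu\cdot x_t-p_t)^2$. Hence
$$\mathbb{E}\|\nu_{t+1}-\mu\|^2\le\mathbb{E}\|\nu_t-\mu\|^2-2\gamma\,\mathbb{E}(\mu\cdot x_t-p_t)^2+4\gamma^2n .$$
Since $\|\mu\|^2=\varepsilon^2/n$, summing gives $\sum_{t\le S}\mathbb{E}(\mu\cdot x_t-p_t)^2\le2\varepsilon\sqrt S$.

The relative entropy of a $\pm1$ variable with mean $\mu\cdot x_t$ with respect to one with mean $p_t$ is at most $\frac43(\mu\cdot x_t-p_t)^2$. By the chain rule, the mutual information between $\sigma$ and the first $S$ rounds is at most $3\varepsilon\sqrt S\le\frac14\ln|\Sigma|$.

At most one codeword is at $\ell_1$ distance less than $10^{-d}n/2$ from $x_t$. By Fano's inequality, for each $t\le S$, the probability that $\sigma$ is such a codeword is at most $1/2$. Therefore
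$$\mathbb{E}R_T\ge\frac{S\,\varepsilon\,10^{-d}}4\ge\frac{n^2e^{-O(d)}}{\Delta}=\frac{n^{2-o(1)}}{\Delta}.$$
Some $\sigma\in\Sigma$ attains this average. $\square$
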